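\documentclass[a4paper,11pt,reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\Fq}{\mathbf F_q}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cH}{\mathcal H}
\newcommand{\cM}{\mathcal M}
\newcommand{\cB}{\mathcal B}
\newcommand{\one}{\mathbf 1}
\newcommand{\ud}{\mathrm d}
\newcommand{\Lip}{\operatorname{Lip}}
\newcommand{\out}{\operatorname{out}}

\begin{document}

\title[Complexity of exploration for MFG]{The complexity of learning linear-quadratic mean field games with exploration noise}
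\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Delarue and Vasileiadis showed that a common exploration noise makes it possible to learn linear-quadratic mean field games that are neither potential nor monotone. What is learnt is a publicly randomized approximate equilibrium. We prove that no choice of noise makes this task tractable in the worst case, when the dimension $d$ is part of the input and the accuracy is inverse polynomial in $d$: drawing a single sample of the terminal mean of any such equilibrium is PPAD-hard. This holds for bounded terminal couplings with Lipschitz constant $2+\kappa$, for every $\kappa>0$, whereas the constant $2$ is easy. If the coupling is a black box, $\exp(d^{c})$ evaluations are needed, for some $c>0$. In the game with a common noise of unit intensity, where the equilibrium is unique, the same task is PSPACE-hard for couplings with polynomial bounds. The main idea is that an equilibrium which does not reveal a Brouwer fixed point must be unpredictable. Its randomness then supplies the coins of an interactive proof in which the forecasts of the population act as the prover.
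\end{abstract}
\maketitle

\section{Introduction}

\subsection{General context}
Mean field games (MFGs) were introduced by Lasry and Lions \cite{LL} and by Huang et al.\ \cite{HMC}. Most convergence results for procedures that learn their equilibria require a potential or a monotone structure; see for instance Cardaliaguet and Hadikhanloo \cite{CH}, Perrin et al.\ \cite{Per} and Meynard \cite{Mey}.

Delarue and Vasileiadis \cite{DV} proposed to use noise in place of structure. They consider a linear-quadratic model in which a common noise restores uniqueness (Foguen Tchuendom \cite{Fog}). They perturb the actions of all the players by the same Brownian noise, of small intensity $\varepsilon_0$, and prove that a tilted version of fictitious play converges. The result is a random policy whose mean exploitability in the unperturbed game is small. Their bounds contain a factor $\exp(C/\varepsilon_0^2)$, and their experiments suffer from large variances in high dimension and at small noise.

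This leaves a basic question. Are these difficulties due to one noise and one algorithm, or to the approach itself? There is a good reason to hope for the former. A deterministic equilibrium is a Brouwer fixed point, but the laws of randomized equilibria form a convex set. For games in normal form, a relaxation of this kind, from Nash to correlated equilibria, turns an intractable problem into a linear program. We show that nothing similar happens here. Up to polynomial factors, a randomized equilibrium is as hard to sample as a deterministic one is to find.

\subsection{Our model}
We work with the benchmark model of \cite[Subsection 3.1]{DV}. The state of a representative player takes values in $\R^d$ and solves
\[
\ud X^\alpha_t=\alpha_t\,\ud t+\sigma\,\ud B_t+\varepsilon\,\ud W_t,\qquad t\in[0,1],\qquad X^\alpha_0=0 .
\]
Given the terminal mean $m$ of the population, the cost is
\[
J(\alpha;m)=\frac12\,\E\Bigl[\,|X^\alpha_1+g(m)|^2+\int_0^1|\alpha_t|^2\,\ud t\Bigr],
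\]
where the coupling $g:\R^d\to\R^d$ is bounded and Lipschitz continuous.

Public information is described by an \emph{arbitrary} filtration $(\cF^0_t)_{0\le t\le1}$, for which $W$ is a Brownian motion if $\varepsilon>0$. The private noise $B$ is a Brownian motion independent of $\cF^0_1$. Controls are square-integrable and progressively measurable for the filtration generated by $(\cF^0_t)$ and $B$. Even when $\varepsilon=0$, the public filtration may carry exploration noises. They may be of any kind, and they may depend on the game.

\begin{defn}\label{def:eq}
A \emph{$\delta$-equilibrium} consists of such a set-up, a control $\alpha$ and a square-integrable $\cF_1^0$-measurable vector $m$, such that
\[
J(\alpha;m)\le\inf_{\alpha'}J(\alpha';m)+\delta,
\qquad
\E\bigl[\,|m-\E[X_1^\alpha\,|\,\cF^0_1]|^2\bigr]\le\delta .
\]
\end{defn}

The first condition bounds the mean exploitability. The second one allows for the defect of consistency of the output of \cite{DV}, which is $\varepsilon_0^2d$ under their tilted probability. The definition is an approximate form of the weak solutions of Carmona et al.\ \cite{CDL} and Lacker \cite{Lac}.

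Randomized equilibria need not be mixtures of deterministic ones. Take $\varepsilon=0$, so that the deterministic equilibria are the fixed points of $-g/2$. Let $d=1$ and $g(\pm1/2)=\mp2$. Suppose that the mean stays at $0$ until time $2/3$, and then moves at speed $\pm3/2$ according to a fair public coin. This gives an exact equilibrium with $m=\pm1/2$, whatever the other values of $g$. Neither $1/2$ nor $-1/2$ is a fixed point of $-g/2$.

\subsection{Learning procedures}
We ask very little of a learning procedure. A \emph{sampler} is a randomized algorithm which, given $g$ and $\delta$, returns a vector whose law is within total variation distance $1/4$ of the law of $m$ in \emph{some} $\delta$-equilibrium. It does not have to describe the control or the filtration, and the support of the law may be arbitrarily large. Suppose that a procedure learns a $\delta$-equilibrium in polynomial time, and that the mean of the population in this equilibrium can be simulated in polynomial time. Then it provides a polynomial-time sampler.

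\subsection{The cost of exploration}
We recall that PPAD is the class of search problems that reduce to finding an approximate Brouwer fixed point \cite{Pap}. Finding a Nash equilibrium of a finite game is complete for it \cite{DGP,CDT}. The class PSPACE consists of the decision problems that can be solved with polynomial memory. Our results are the following.

\begin{enumerate}
\item Let $\varepsilon=0$ and fix $\kappa,c>0$. Consider the couplings with $|g|\le1$ and $\Lip(g)\le2+\kappa$, and the accuracy $\delta=d^{-c}$. A polynomial-time sampler exists if and only if every problem in PPAD can be solved in randomized polynomial time (Theorem \ref{thm:ppad}). The threshold $2$ is sharp.
\item For the same class, a sampler that accesses $g$ as a black box needs $\exp(d^{c'})$ evaluations in the worst case, for some $c'>0$ (Theorem \ref{thm:query}). This statement is unconditional.
\item Let $\varepsilon=1$, and let $\sup|g|$, $\Lip(g)$ and $1/\delta$ be polynomially bounded. Sampling is then PSPACE-hard, and it can be done in polynomial space (Theorem \ref{thm:pspace}). So the noise that restores uniqueness raises the complexity from PPAD to PSPACE.
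\end{enumerate}

\subsection{Forecasts, coins and proofs}
Here is the idea behind the first result. Let $F$ be a map whose fixed points are hard to find. We first show that a terminal coupling can force groups of coordinates of $m$ to be decided one after the other. Each group is then a forecast of a prescribed function of the final outcome.

We let some groups $z$ forecast $F(z)$. If such a group can be predicted from the past, it is close to a fixed point of $F$. Hence an equilibrium that shows no fixed point produces fresh randomness at prescribed dates. This randomness is biased, and the equilibrium chooses its law. Still, it is good enough to serve as the challenges in the interactive proof for PSPACE of Lund et al.\ \cite{LFKN}, Shamir \cite{Sha} and Shen \cite{She}.

The other groups are the messages of the prover. Each of them forecasts the answers that the rest of the protocol will accept, and we prove that this forces the messages to be correct. The equilibrium therefore solves any problem in PSPACE that we choose. We choose to compute a fixed point of $F$. In both cases, a fixed point can be read from $m$.

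\subsection{Comparison with existing works}
Yardim et al.\ \cite{YGH} prove PPAD-completeness for deterministic equilibria of finite MFGs in discrete time. For deterministic equilibria of our model, hardness is immediate. The difficulty comes from public randomization in continuous time. If there is a single decision date, one can condition on the public signal and recover a deterministic equilibrium. The example above shows that this fails here.

Hardness results for correlated equilibria outside the normal form are recent; see Anagnostides et al.\ \cite{A1,A2} and Cheval et al.\ \cite{CHPS}. For instance, \cite[Main Theorem 4]{A2} treats multilinear games and equilibria with polynomial support, at exponentially small accuracy, or at inverse polynomial accuracy under the PCP conjecture for PPAD. Our solution concept is different, and we need neither a bound on the support nor such a conjecture. Theorem \ref{thm:pspace} is close in spirit to the work of Goldberg et al.\ \cite{GPS}, who show that several rules for selecting a Nash equilibrium of a finite game are PSPACE-complete.

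Interactive proofs were linked to PPAD by Choudhuri et al.\ \cite{CHK}. They replace the coins of the sumcheck protocol by a hash function, under a cryptographic assumption. Here the coins come from the equilibrium. We also borrow several classical tools: block sources (Chor and Goldreich \cite{CG}), the collision estimate behind the leftover hash lemma (Impagliazzo et al.\ \cite{ILL}), averaging over shifted grids (Daskalakis et al.\ \cite{DGP}), and amplification by iterated composition (Moore and Shannon \cite{MS}).

\subsection{Conventions, notation and organization}
\subsubsection{Conventions}
The intensity $\sigma\ge0$ is fixed and plays no role. Except in Theorem \ref{thm:query}, a map is given by a program, with an explicit polynomial time bound, that evaluates it exactly at rational points. Bounds on the map and on its Lipschitz constant are promised. Dimensions, bounds and inverse accuracies are written in unary. A quantity is \emph{polynomial} if it is bounded by a fixed polynomial in the size of the data.

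\subsubsection{Notation}
We write $|\cdot|$ for the Euclidean norm, $|\cdot|_\infty$ for the maximum norm and $\|Y\|=\E[|Y|^2]^{1/2}$. The notation $\Lip$ refers to Euclidean norms. The projection onto $[-1,1]^k$ is denoted by $\Pi$, whatever $k$, and $\Fq$ is the field with $q$ elements. Filtrations satisfy the usual conditions and martingales are c\`adl\`ag.

A \emph{Brouwer instance} is a map $F:[-1,1]^{d_0}\to[-1,1]^{d_0}$ that is $L$-Lipschitz for $|\cdot|_\infty$, together with $\rho\in(0,1]$. A \emph{$\rho$-fixed point} is a point $z$ with $|F(z)-z|_\infty\le\rho$. We use the following known results.
\begin{itemize}
\item[(R1)] Finding a $\rho$-fixed point is PPAD-complete. For membership, see \cite{Pap,EY}. Hardness follows from that of Nash equilibria of bimatrix games at inverse polynomial accuracy \cite{CDT}, by taking for $F$ the projected gradient step of the two players.
\item[(R2)] There are constants $L,\rho,c_0>0$ such that, for large $d_0$, a randomized algorithm that finds a $\rho$-fixed point of every such $F$ with probability $2/3$ needs $2^{c_0d_0}$ evaluations of $F$ (Babichenko \cite{Bab}, after Hirsch et al.\ \cite{HPV}).
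\item[(R3)] Deciding the truth of a closed quantified Boolean formula, in prenex conjunctive normal form, is PSPACE-complete \cite{SM}.
\end{itemize}

\subsubsection{Organization of the paper}
The analysis is contained in Section \ref{sec:2}. In Subsection \ref{sub:nonoise}, we state the results for $\varepsilon=0$ and deduce them from an alternative, Proposition \ref{prop:alt}. This alternative is proven in Subsection \ref{sub:alt}. The game with common noise is treated in Subsection \ref{sub:noise}.

\section{Theoretical results}\label{sec:2}

\subsection{Exploration in the game without common noise}\label{sub:nonoise}

\subsubsection{An equation for the terminal mean}
With a filtration $(\cF_t)_{0\le t\le1}$, we associate the operators on $L^2(\cF_1)$
\[
\E_t=\E[\,\cdot\,|\,\cF_t],\qquad K=\int_0^1\E_t\,\ud t .
\]
They act on vectors coordinate by coordinate. As an average of orthogonal projections, $K$ is self-adjoint with spectrum in $[0,1]$. The lemmas of this subsection are proven in \S\ref{sss:aux1}.

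\begin{lem}\label{lem:K}
If $\psi\in C^1([0,1])$ and $\psi(0)=0$, then
\[
\psi(K)=\int_0^1\psi'(1-t)\,\E_t\,\ud t .
\]
If moreover $\psi'>0$ and $\psi(1)=1$, then $\psi(K)$ is the operator $K$ of the filtration obtained by relabelling time $t$ as $1-\psi(1-t)$.
\end{lem}

\begin{lem}\label{lem:eq}
Let $\varepsilon\ge0$ and let $K$ be associated with the filtration $\cF_{t/(2-t)}:=\cF^0_t$. If $\varepsilon>0$, the formula $W'_{t/(2-t)}=\sqrt2\int_0^t(2-r)^{-1}\ud W_r$ defines a Brownian motion for this filtration. Put
\[
\mathcal T(m)=\tfrac{\varepsilon}{\sqrt2}\,W'_1-\tfrac12\,Kg(m).
\]
Every $\delta$-equilibrium satisfies $\|m-\mathcal T(m)\|\le2\sqrt\delta$. Conversely, if $\|m-\mathcal T(m)\|\le\sqrt\delta$, then $m$ and the best response to it form a $\delta$-equilibrium.
\end{lem}

\subsubsection{Main statements}
Let $\mathcal C_\kappa$ be the class of couplings, in all dimensions, with $|g|\le1$ and $\Lip(g)\le2+\kappa$.

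\begin{thm}\label{thm:ppad}
Let $\varepsilon=0$ and fix $\kappa,c>0$. From a Brouwer instance $(F,\rho)$, one can construct in polynomial time a coupling $g\in\mathcal C_\kappa$ on some $\R^d$ and a decoder $\mathcal D:\R^d\to[-1,1]^{d_0}$, both computable in polynomial time, such that
\[
\PP\bigl(\mathcal D(m)\text{ is a $\rho$-fixed point of }F\bigr)\ge\tfrac9{10}
\]
in every $d^{-c}$-equilibrium. Consequently, $\mathcal C_\kappa$ has a polynomial-time sampler at accuracy $d^{-c}$ if and only if every problem in {\rm PPAD} can be solved in randomized polynomial time.
\end{thm}

\begin{thm}\label{thm:query}
Let $\varepsilon=0$ and fix $\kappa,c>0$. There exists $c'>0$ with the following property. For all large $d$, a sampler for $\mathcal C_\kappa$ in dimension $d$ and at accuracy $d^{-c}$, which accesses $g$ only through its values, needs at least $\exp(d^{c'})$ evaluations in the worst case.
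\end{thm}

\subsubsection{Discussion}
The condition $\kappa>0$ is necessary. If $g\in\mathcal C_0$, then $x\mapsto-(1-\sqrt\delta)g(x)/2$ is a contraction. After $O(\delta^{-1/2}\ln(2/\delta))$ iterations, it gives a point with $|x+g(x)/2|\le\sqrt\delta$, hence a deterministic $\delta$-equilibrium. Exploration thus does not enlarge the range of tractable Lipschitz constants at all, unless PPAD is tractable.

The realized cost of an episode depends on $g$ only through one value $g(m)$. So Theorem \ref{thm:query} also bounds the number of episodes of any method that learns from observed costs, as in \cite{DV}.

There is no conflict with the geometric convergence proven in \cite{DV}. One iteration of their scheme acts on whole random processes, and its cost is not counted there. Our statements concern the worst case and say nothing about a fixed dimension or a fixed accuracy. We have not tried to optimize the exponents.

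\subsubsection{Proof of Theorems \ref{thm:ppad} and \ref{thm:query}}
We describe computations in algebraic form.

\begin{defn}
Let $q\ge5$ be a prime. A \emph{tower} of height $n$ over $\Fq$ is a sequence of polynomials $f_1,\dots,f_{n+1}$ in $n$ variables, of degree at most $3$ in each variable, such that
\begin{equation}\label{eq:tower}
f_k(v)=\varphi_k\bigl(v_{i_k},\,f_{k+1}(v[i_k\leftarrow0]),\,f_{k+1}(v[i_k\leftarrow1])\bigr),\qquad v\in\Fq^n,\quad k\le n .
\end{equation}
Here $i_k$ is an index, $\varphi_k$ is a function from $\Fq^3$ to $\Fq$, and $v[i\leftarrow r]$ is $v$ with its $i$th coordinate replaced by $r$. The tower is specified by $(i_k,\varphi_k)_{k\le n}$ and $f_{n+1}$. Its \emph{value} is $b=\one\{f_1(0)\in\Sigma\}$, where $\Sigma=\{1,\dots,(q-1)/2\}$.
\end{defn}

Both parts of the next lemma are known. The first is Shen's arithmetization \cite{She}. The second follows Juma et al.\ \cite{JKRS} and Aaronson and Wigderson \cite{AW}.

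\begin{lem}\label{lem:tower}
$(i)$ From a closed quantified Boolean formula, one can construct in polynomial time a tower over $\Fq$ whose value is the truth value of the formula. Its height does not depend on $q$.

$(ii)$ Let $f$ be uniformly distributed among the polynomials over $\Fq$ in $n$ variables with degree at most $2$ in each variable. The output of an algorithm that evaluates $f$ at fewer than $2^n$ points is independent of $\sum_{w\in\{0,1\}^n}f(w)$, and this sum is uniformly distributed.
\end{lem}

The following alternative is the core of the paper.

\begin{prop}\label{prop:alt}
Let $(F,\rho)$ be a Brouwer instance, let $n\ge1$ and let $\beta,\kappa\in(0,1)$. From $(d_0,L,1/\rho,n,1/\beta,1/\kappa)$ alone, one can compute a prime $q\geq5$, a dimension $d$ and $e_*>0$, with $q$, $d$ and $1/e_*$ polynomial in these parameters, such that the following holds. With any tower of height $n$ over $\Fq$, of value $b$, one can associate
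\begin{itemize}
\item a map $G:\R^d\to[-1,1]^d$ with $\Lip(G)\le1+\kappa$,
\item for each $\xi\in\R^d$, a list $\mathcal L(\xi)$ of points of $[-1,1]^{d_0}$ and a bit $\hat b(\xi)$.
\end{itemize}
They are computed in polynomial time, with polynomially many evaluations of $F$ and $f_{n+1}$. For every filtration and every $\xi\in L^2(\cF_1)$ with $\|\xi-KG(\xi)\|\le e_*$,
\[
\PP\bigl(\mathcal L(\xi)\text{ contains a $\rho$-fixed point, or }\hat b(\xi)=b\bigr)\ge1-5\beta .
\]
\end{prop}

We admit it for the moment. In both proofs below, we may assume $\kappa<1$.

\begin{proof}[Proof of Theorem \ref{thm:ppad}]
\textit{First Step.} By Brouwer's theorem, a regular grid of $[-1,1]^{d_0}$ with mesh at most $\rho/(L+1)$ contains a $\rho$-fixed point. Let $z^*$ be the first one in lexicographic order. It is described by a polynomial number $r$ of bits, and exhaustive search finds it in polynomial space. By (R3), we can write in polynomial time $r$ formulas whose truth values are these bits.

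We apply Lemma \ref{lem:tower}$(i)$ and Proposition \ref{prop:alt} to each formula, with $\beta=1/(50r)$ and with $\kappa/2$ in place of $\kappa$. Let $G$ be the Cartesian product of the $r$ resulting maps, $d_1$ its dimension and $e_*$ the smallest of the tolerances. Put
\begin{equation}\label{eq:scale}
g(m)=-\frac1{d_1}\,G(2d_1m).
\end{equation}
Then $g\in\mathcal C_\kappa$. We add coordinates, on which $g$ does not depend and in which it vanishes, until the dimension $d$ satisfies $4d_1d^{-c/2}\le e_*$. This dimension is polynomial.

\textit{Second Step.} Take a $d^{-c}$-equilibrium, and let $\xi$ consist of the first $d_1$ coordinates of $2d_1m$. By Lemma \ref{lem:eq}, $\|\xi-KG(\xi)\|\le e_*$. The same bound holds for each of the $r$ factors. With probability at least $1-5\beta r=9/10$, either one of the $r$ lists contains a $\rho$-fixed point, or all the $r$ bits are correct. The decoder tests the listed points and returns one that passes. If none does, it returns the grid point described by the bits (or $0$ if they describe none).

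\textit{Third Step.} A polynomial-time sampler hence finds a $\rho$-fixed point with probability at least $9/10-1/4$. The answer can be checked and the attempt repeated, so (R1) gives one implication. Conversely, by Lemma \ref{lem:eq}, any point with $|m+g(m)/2|\le d^{-c/2}$ gives a deterministic $d^{-c}$-equilibrium. Finding one is in PPAD by (R1).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:query}]
Take $L$ and $\rho$ as in (R2), $d_0=n$ and $\beta=1/50$. Let $F$ be arbitrary and let $f$ be random as in Lemma \ref{lem:tower}$(ii)$. The choices $f_{n+1}=f$, $i_k=k$ and $\varphi_k(x,y,z)=y+z$ define a tower with $f_1(0)=\sum_{w\in\{0,1\}^n}f(w)$. Apply Proposition \ref{prop:alt} with $\kappa/2$, define $g$ by \eqref{eq:scale}, and add coordinates as above. For some constant $C$, every dimension $d\ge n^C$ is admissible when $n\ge2$. Given a large $d$, we take $n=\lfloor d^{1/C}\rfloor$.

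Suppose that a sampler uses $Q$ evaluations of $g$. We can run it, compute $\mathcal L$ and $\hat b$, and test the listed points, with at most $Q'=(Q+1)n^{C'}$ evaluations of $F$ and $f$, for a constant $C'$. With probability at least $9/10-1/4=13/20$, we find a $\rho$-fixed point or we have $\hat b=b$. If $Q'<2^n$, then $\PP(\hat b=b)\le(q+1)/(2q)\le3/5$ by Lemma \ref{lem:tower}$(ii)$. In that case we find a $\rho$-fixed point with probability at least $1/20$, for every $F$. Thirty independent repetitions raise this probability above $2/3$, so $30Q'\ge2^{c_0n}$ by (R2). In both cases $Q$ is exponential in $n$, and any $c'<1/C$ works.
\end{proof}

\subsubsection{Proof of the auxiliary statements}\label{sss:aux1}

\begin{proof}[Proof of Lemma \ref{lem:K}]
We have $\E_s\E_t=\E_{s\wedge t}$, and the minimum of $j$ independent uniform variables has density $j(1-t)^{j-1}$. This proves the formula for $\psi(u)=u^j$, $j\ge1$. The general case follows by polynomial approximation in $C^1$. The last claim is a change of variable.
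\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:eq}]
The claim on $W'$ follows from $2\int_0^t(2-r)^{-2}\ud r=t/(2-t)$. The functional $J(\cdot\,;m)$ is quadratic and strongly convex. Its minimizer $\alpha^*$, with state $X^*$, satisfies
\begin{equation}\label{eq:foc}
\alpha^*_t=-\E\bigl[X_1^*+g(m)\,\big|\,\cF^0_t\vee\sigma(B_s,\,s\le t)\bigr].
\end{equation}
Let $K_0$ be associated with $(\cF_t^0)$ and let $\bar X=\E[X^*_1|\cF^0_1]$. Since $B$ is independent of $\cF_1^0$, we have $\E[\alpha_t^*|\cF^0_1]=-\E[\bar X+g(m)|\cF_t^0]$. Hence $(I+K_0)\bar X=\varepsilon W_1-K_0g(m)$.

Lemma \ref{lem:K} with $\psi(u)=2u/(1+u)$ gives $(I+K_0)^{-1}K_0=K/2$. Since $K_0\int_0^1z_t\,\ud W_t=\int_0^1(1-t)z_t\,\ud W_t$ for deterministic $z$, we also have $(I+K_0)^{-1}W_1=W_1'/\sqrt2$. Therefore $\bar X=\mathcal T(m)$, which proves the converse claim. For any control $\alpha$,
\[
J(\alpha;m)-J(\alpha^*;m)=\frac12\|X_1^\alpha-X_1^*\|^2+\frac12\,\E\int_0^1|\alpha_t-\alpha_t^*|^2\ud t\ge\|X_1^\alpha-X^*_1\|^2 .
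\]
Conditioning on $\cF_1^0$ and using Definition \ref{def:eq}, we get the direct claim.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:tower}]
$(i)$ Replace the occurrences of each variable $x$ by new variables $x^1,\dots,x^j$, quantified existentially in innermost position, and add the clauses $x\Rightarrow x^1$, \dots, $x^j\Rightarrow x$. Each variable now occurs at most three times. Let $f_{n+1}$ be the product over the clauses of $1-\prod(1-\text{literal})$, where $\neg x$ is read as $1-x$.

We eliminate the quantifiers from the inside out. For each quantifier, we first linearize every variable, with $\varphi(x,y,z)=(1-x)y+xz$. We then apply, in the quantified variable, $\varphi=yz$ for $\forall$ or $\varphi=y+z-yz$ for $\exists$. Linearization preserves the values at Boolean points and increases no degree. A quantifier step maps a multilinear polynomial to one of degree at most $2$ in each variable. The last polynomial $f_1$ is the truth value, and $1\in\Sigma$, $0\notin\Sigma$. We add unused variables so that their number equals the height.

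$(ii)$ Fix the coins of the algorithm and a transcript of its queries and answers. Conditionally on them, $f$ is uniform on an affine space. By a dimension count, some nonzero multilinear polynomial $p$ vanishes at all the queried points. Choose $w\in\{0,1\}^n$ with $p(w)\ne0$, and multiply $p$ by the multilinear extension of the indicator of $w$. The product is a direction of the affine space, and its sum over $\{0,1\}^n$ is $p(w)\neq0$. So the sum of $f$ is conditionally uniform.
\end{proof}

\subsection{The equilibrium as an interactive proof}\label{sub:alt}
We now prove Proposition \ref{prop:alt}. There are three ingredients, Propositions \ref{prop:cascade} and \ref{prop:protocol} and Lemma \ref{lem:source}. Their proofs are deferred to \S\ref{sss:aux2}.

\subsubsection{Successive forecasts}
Fix a number $S$ of stages and put $h=1/(2S)$. Given a filtration, let
\[
\cG_s=\cF_{sh},\qquad I_s=\bigl[(s-\tfrac12)h,\,sh\bigr].
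\]
A \emph{forecast at stage $s$} is an operator $A_s=\int_{I_s}\E_t\,\nu_s(\ud t)$, where $\nu_s$ is a deterministic probability measure on $I_s$. It is a positive contraction of $L^2$ with $\cG_s$-measurable values. It commutes with multiplication by bounded $\cG_{s-1}$-measurable variables, and
\begin{equation}\label{eq:forecast}
A_sY=A_s\,\E[Y|\cG_s],\qquad \E[A_sY|\cG_{s-1}]=\E[Y|\cG_{s-1}].
\end{equation}

\begin{defn}
A \emph{cascade} is a Lipschitz map $\Gamma:[-1,1]^N\times[-1,1]\to[-1,1]^N$, together with a stage $s(i)\in\{1,\dots,S\}$ for each $i\le N$. We call $\Gamma_i$ the \emph{target} of coordinate $i$. Let $U$ be an $\cF_1$-measurable input with values in $[-1,1]$. An \emph{$e$-solution} is a random vector $x\in[-1,1]^N$ such that each $x_i$ is $\cG_{s(i)}$-measurable and, for some forecasts $A_1,\dots,A_S$,
\begin{equation}\label{eq:esol}
\bigl\|\bigl(x_i-A_{s(i)}\Gamma_i(x,U)\bigr)_{i\le N}\bigr\|\le e .
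\end{equation}
\end{defn}

The input $U$ is only used in Subsection \ref{sub:noise}. The first ingredient says that the single operator $K$ can simulate any cascade.

\begin{prop}\label{prop:cascade}
Let a cascade, a bound $L_\Gamma\ge\max(1,\Lip(\Gamma))$ and $e\in(0,1)$ be given. One can construct a dimension $d$, a number $e'>0$ and maps
\[
o:[-1,1]^d\to[-1,1]^N,\qquad H:[-1,1]^d\times[-1,1]\to[-1,1]^d
\]
with the following properties. The numbers $d$ and $e'$ depend only on $(N,S,L_\Gamma,1/e)$, and $d$, $1/e'$, $\Lip(o)$, $\Lip(H)$ are polynomial in these parameters. The maps are computed in polynomial time with at most one evaluation of $\Gamma$. For any filtration and any input $U$, if $\xi$ takes values in $[-1,1]^d$ and
\begin{equation}\label{eq:res}
\|\xi_j-KH_j(\xi,U)\|\le e',\qquad j=1,\dots,d,
\end{equation}
then the cascade has an $e$-solution $x$ with $\|x-o(\xi)\|\le e$.
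\end{prop}

\subsubsection{Construction of the protocol}\label{sss:protocol}
Given $n\ge1$ and $\beta\in(0,1)$, put
\begin{equation}\label{eq:param}
\eta=\frac{\beta}{32n},\qquad\vartheta=\frac12\Bigl(\frac{\beta\eta}{24n^2}\Bigr)^2 .
\end{equation}
We are also given integers $M,d_0\ge1$, a width $\ell\in(0,1)$ and a Lipschitz function $\omega:[-1,1]^D\to[0,1]$, where $D=Md_0$. Let $q$ be the smallest prime with
\begin{equation}\label{eq:q}
q\ge\max(D/\vartheta,\ 2/\ell+1),
\end{equation}
and consider a tower of height $n$ over $\Fq$. Let $\mathcal P$ be the set of the $q^4$ polynomials in one variable over $\Fq$ of degree at most $3$.

The cascade has $n$ rounds and $S=n(M+1)$ stages. Round $k$ starts with a \emph{message stage}, of index $s_k=(k-1)(M+1)+1$. It continues with $M$ \emph{source stages}, each of which carries a vector $z_s\in[-1,1]^{d_0}$. We write
\[
Z_k=(z_{s_k+1},\dots,z_{s_k+M})\in[-1,1]^D,\qquad\cM_k=\cG_{s_k}.
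\]
The targets of the sources will be chosen later.

We run $q^2$ copies of the protocol on the same sources. They are indexed by $\lambda=(a,u)\in\{0,\dots,q-1\}^2$, where $a$ shifts a grid and $u$ selects a hash function. The $k$th message stage has one coordinate $x_k^\lambda(P)$ for each $\lambda$ and each $P\in\mathcal P$. We fix $\lambda$, omit it from the notation, and define the following functions of $x$.

\smallskip
\textit{Challenges.} Put $\tilde Z_{k,i}=(Z_{k,i}+1)/\ell+a/q$, which belongs to $[0,q)$, and
\[
r_k=\sum_{i=1}^D\lfloor\tilde Z_{k,i}\rfloor\,u^{i-1}\in\Fq,\qquad
\gamma=\min\Bigl(\min_k\omega(Z_k),\ 2q\min_{k,i}\operatorname{dist}(\tilde Z_{k,i},\mathbb Z)\Bigr).
\]
Define points of $\Fq^n$ by $v^1=0$ and $v^{k+1}=v^k[i_k\leftarrow r_k]$.

\smallskip
\textit{Messages.} Let $P_k$ maximize $x_k(P)$ over $\mathcal P$, with a fixed rule for ties. The confidence in this message is
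\[
c_k=\min\Bigl(1,\ \frac1\eta\bigl(x_k(P_k)-\max_{P\ne P_k}x_k(P)\bigr)\Bigr).
\]

\textit{Claims.} Put $y_k=\varphi_k(v^k_{i_k},P_k(0),P_k(1))$ for $k\le n$, and $y_{n+1}=f_{n+1}(v^{n+1})$.

\smallskip
The target of the coordinate $x_k(P)$ is
\begin{equation}\label{eq:target}
\Gamma_k(P)=\min(\gamma,c_{k+1},\dots,c_n)\ \one\{P(r_k)=y_{k+1}\}\prod_{j=k+1}^n\one\{P_j(r_j)=y_{j+1}\}.
\end{equation}
In words, $x_k(P)$ forecasts whether the message $P$ would pass its own test and the later messages pass theirs. Finally, the output of the protocol is
\[
\out(x)=\frac1{q^2}\sum_\lambda c_1^\lambda\,\one\{y_1^\lambda\in\Sigma\}\in[0,1].
\]

These functions are Lipschitz, with constants that are polynomial in $q$, $1/\eta$ and $\Lip(\omega)$. Indeed, each target and each term of the output has the form $w\chi$, where $w\ge0$ has such a constant and $\chi\in\{0,1\}$ is locally constant on $\{w>0\}$. If $w$ does not vanish on a segment $[x,x']$, then $\chi$ is constant on it. If it does, then the values of $w\chi$ at both ends lie in $[0,\Lip(w)|x-x'|]$. So $\Lip(w\chi)\le\Lip(w)$.

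\subsubsection{Main estimates}
We say that the sources are \emph{spread} if, for every $k$, there is an $\cM_k$-measurable variable $Y_k$ with $\E[Y_k]\le\vartheta$ such that
\begin{equation}\label{eq:spread}
\PP\bigl(Z_k\in C,\ \omega(Z_k)>0\,\big|\,\cM_k\bigr)\le Y_k\quad\text{a.s.}
\end{equation}
for every product $C$ of $D$ intervals of length $\ell$. No independence is required, and the law of a source may depend on the earlier messages.

\begin{prop}\label{prop:protocol}
Let $x$ be an $e$-solution, with $e\le\vartheta$, whose sources are spread. Let $V=\{\omega(Z_k)=1\text{ for all }k\}$, and let $b$ be the value of the tower. Then
\[
\E\bigl[\one_V\,|\out(x)-b|\bigr]\le\beta .
\]
\end{prop}

The last ingredient turns a Brouwer instance into spread sources.

\begin{lem}\label{lem:source}
Let $(F,\rho)$ be a Brouwer instance. Give each source $z_s$ the target $F(z_s)$, and choose
\[
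\ell=\frac{\rho}{4(L+1)},\qquad M=\Bigl\lceil\frac{36}{\rho\vartheta}\Bigr\rceil,\qquad
\omega(z^1,\dots,z^M)=1\wedge\min_{j\le M}\Bigl(\frac4\rho\,|F(z^j)-z^j|_\infty-2\Bigr)_+ .
\]
If $e\le\rho\vartheta/(16M)$, then the sources of every $e$-solution are spread.
\end{lem}

\subsubsection{Proof of Proposition \ref{prop:alt}}
\textit{First Step.} Take the cascade of \S\ref{sss:protocol}, with the choices of Lemma \ref{lem:source}. It has $N=n(q^6+D)$ coordinates and does not depend on $U$. Let $L_1\ge1$ be a polynomial bound for $\Lip(\out)$, and put
\[
\ell_1=\min\Bigl(\ell,\frac1{4L_1}\Bigr),\qquad e=\min\Bigl(\frac{\rho\vartheta}{16M},\ \beta\ell_1\Bigr).
\]
Proposition \ref{prop:cascade} provides $d$, $e'$, $o$ and $H$. Let $L_2\ge1$ be a polynomial bound for $\Lip(H)$, and put
\[
\tau=\kappa/L_2,\qquad e_*=\tau e',\qquad G(\xi)=(1-\tau)\,\Pi\xi+\tau H(\Pi\xi,0).
\]
Then $G$ takes values in the cube and $\Lip(G)\le1+\kappa$. The list $\mathcal L(\xi)$ consists of the $nM$ source vectors of $o(\Pi\xi)$, and $\hat b(\xi)=\one\{\out(o(\Pi\xi))\ge1/2\}$. The parameters have been chosen in the order $\eta,\vartheta,M,\ell,q,e,e',\tau$. Each of them, or its inverse, is polynomial in the preceding ones and in the data.

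\textit{Second Step.} Let $\|\xi-KG(\xi)\|\le e_*$. Since $KG(\xi)$ lies in the cube, we also have $\|\Pi\xi-KG(\xi)\|\le e_*$, that is,
\[
\bigl\|(I-(1-\tau)K)\Pi\xi-\tau KH(\Pi\xi,0)\bigr\|\le\tau e'.
\]
The inverse of $I-(1-\tau)K$ has norm at most $1/\tau$. Hence
\[
\|\Pi\xi-\psi(K)H(\Pi\xi,0)\|\le e',\qquad\text{where}\quad\psi(u)=\frac{\tau u}{1-(1-\tau)u}.
\]
By Lemma \ref{lem:K}, this gives \eqref{eq:res} for a time-changed filtration. For that filtration, there is thus an $e$-solution $x$ with $\|x-o(\Pi\xi)\|\le e$.

\textit{Third Step.} We apply Lemma \ref{lem:source}, Proposition \ref{prop:protocol} and Markov's inequality. Outside an event of probability at most $5\beta$,
\[
|x-o(\Pi\xi)|\le\ell_1\qquad\text{and}\qquad\one_V|\out(x)-b|<\tfrac14 .
\]
Assume these two bounds. If $V$ holds, then $|\out(o(\Pi\xi))-b|<1/2$, so $\hat b(\xi)=b$. If $V$ fails, some source $z$ of $x$ satisfies $|F(z)-z|_\infty<3\rho/4$. Since $(L+1)\ell=\rho/4$, the corresponding point of $\mathcal L(\xi)$ is a $\rho$-fixed point. \qed

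\subsubsection{Proof of the auxiliary statements}\label{sss:aux2}

\begin{proof}[Proof of Proposition \ref{prop:cascade}]
We approximate a forecast by a polynomial in $K$. We build this polynomial by a logarithmic number of compositions, so that errors grow only polynomially.

\textit{First Step.} Fix a stage $s$ and let $t_s<1/2$ be the midpoint of $I_s$. Define polynomials by
\[
p_0(y)=\frac{y}{2(1-t_s)},\qquad p_{k+1}=3p_k^2-2p_k^3 .
\]
Each $p_k$ is increasing from $[0,1]$ to $[0,1]$ and vanishes at $0$. By Lemma \ref{lem:K}, $p_k(K)=\int\E_t\,\mu_k(\ud t)$, where $\mu_k(\ud t)=p_k'(1-t)\,\ud t$ is a nonnegative measure of mass at most $1$. In particular, $p_k(K)$ maps $[-1,1]$-valued variables to $[-1,1]$-valued variables.

Write $p_k(1-t)=(1+w_k(t))/2$. Then $w_0(t)=(t_s-t)/(1-t_s)$ and $w_{k+1}=w_k(3-w_k^2)/2$. If $0<w_k\le1$,
\[
\frac1{w_{k+1}}-1=\Bigl(\frac1{w_k}-1\Bigr)\frac{2-w_k-w_k^2}{3-w_k^2}\le\frac23\Bigl(\frac1{w_k}-1\Bigr).
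\]
The function $w_k$ takes opposite values at the two endpoints of $I_s$, and $w_0\ge h/4$ at the left one. Therefore $\mu_k(I_s)\ge1-(4/h)(2/3)^k$. Let $\nu_s$ be the normalized restriction of $\mu_k$ to $I_s$, and let $A_s$ be the corresponding forecast. In operator norm,
\begin{equation}\label{eq:filter}
\|p_k(K)-A_s\|\le(8/h)(2/3)^k .
\end{equation}

\textit{Second Step.} We define a \emph{network of depth $k$}. It has an input $Y\in[-1,1]$, coordinates $\xi\in[-1,1]^{3^k}$, a \emph{rule} $H_j\in[-1,1]$ for each coordinate, and an output $o_k(\xi)\in[-1,1]$. At depth $0$, the rule of the only coordinate is $Y$, and the output is $p_0(\xi)$. A network of depth $k+1$ consists of three networks of depth $k$, with coordinates $\xi^1,\xi^2,\xi^3$ and inputs $Y$, $o_k(\xi^1)$, $o_k(\xi^2)$. Its output is
\[
o_{k+1}(\xi)=\Pi\bigl(3o_k(\xi^2)-2o_k(\xi^3)\bigr).
\]
The output does not involve $Y$ and is $5^k$-Lipschitz for $|\cdot|_\infty$. Each rule is either $Y$ or the output of a subnetwork.

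Let $Y$ and $\xi$ be random, with $\|\xi_j-KH_j\|\le e'$ for every $j$. We claim that
\begin{equation}\label{eq:network}
\|o_k(\xi)-p_k(K)Y\|\le12^ke' .
\end{equation}
This is clear for $k=0$. Assume it at depth $k$, and put $T=p_k(K)$, which is a contraction. We obtain successively $\|o_k(\xi^i)-T^iY\|\le i\,12^ke'$ for $i=1,2,3$. The variable $(3T^2-2T^3)Y=p_{k+1}(K)Y$ lies in $[-1,1]$, so $\Pi$ does not increase the error. The error at depth $k+1$ is thus at most $(3\cdot2+2\cdot3)12^ke'$, as claimed.

\textit{Third Step.} Put $e_1=e/(NL_\Gamma)$. Let $k$ be the smallest integer with $(8/h)(2/3)^k\le e_1/2$, and let $e'=12^{-k}e_1/2$. The numbers $3^k$, $5^k$ and $12^k$ are polynomial. For each $i\le N$, take a network of depth $k$ for the stage $s(i)$. Let $\xi$ collect their $d=3^kN$ coordinates and $o(\xi)$ their outputs. Give the $i$th network the input $\Gamma_i(o(\xi),U)$, and let $H$ collect all the rules.

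Assume \eqref{eq:res} and put $x_i=A_{s(i)}\Gamma_i(o(\xi),U)$. This variable is $\cG_{s(i)}$-measurable and lies in $[-1,1]$. By \eqref{eq:filter} and \eqref{eq:network}, each coordinate of $x-o(\xi)$ has norm at most $e_1$. So $\|x-o(\xi)\|\le e/L_\Gamma$. Since forecasts are contractions, the left-hand side of \eqref{eq:esol} is at most $L_\Gamma\|x-o(\xi)\|\le e$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:protocol}]
We write $\langle\cdot\rangle$ for the average over the $q^2$ copies.

\textit{First Step: the challenges are hard to predict.} For each copy, let
\[
\theta_k=\max_{r\in\Fq}\PP\bigl(r_k=r,\ \omega(Z_k)>0\,\big|\,\cM_k\bigr).
\]
Fix $a$. For $\mathbf j\in\{0,\dots,q-1\}^D$, let $\pi(\mathbf j)$ be the conditional probability, given $\cM_k$, that $\lfloor\tilde Z_k\rfloor=\mathbf j$ and $\omega(Z_k)>0$. These numbers do not depend on $u$, their sum is at most $1$, and each is at most $Y_k$ by \eqref{eq:spread}. We have
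\[
\theta_k^2\le\sum_{\mathbf j,\mathbf j'}\pi(\mathbf j)\pi(\mathbf j')\,\one\Bigl\{\sum_i(\mathbf j_i-\mathbf j_i')u^{i-1}=0\text{ in }\Fq\Bigr\}.
\]
If $\mathbf j\ne\mathbf j'$, the equation has fewer than $D$ roots $u$. So the average of $\theta_k^2$ over $u$ is at most $Y_k+D/q$. By \eqref{eq:q} and Jensen's inequality,
\begin{equation}\label{eq:theta}
\langle\E[\theta_k]\rangle\le\sqrt{2\vartheta}=\frac{\beta\eta}{24n^2}.
\end{equation}

\textit{Second Step: false claims are rarely accepted.} Fix a copy. The correct message in round $k$ is
\[
P_k^*(\cdot)=f_{k+1}(v^k[i_k\leftarrow\cdot\,])\in\mathcal P .
\]
It is $\cG_{s_k-1}$-measurable, and $P_k^*(r_k)=f_{k+1}(v^{k+1})$. Say that $y_k$ is \emph{true} if $y_k=f_k(v^k)$. The claim $y_{n+1}$ is true. By \eqref{eq:tower}, $y_k$ is true whenever $P_k=P_k^*$. Let
\[
\cB=\bigl\{\gamma>0\text{ and, for some }j,\ P_j\ne P_j^*\text{ and }P_j(r_j)=P_j^*(r_j)\bigr\}.
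\]
Both $P_j$ and $P_j^*$ are $\cM_j$-measurable, and two distinct elements of $\mathcal P$ agree at no more than three points. Hence
\begin{equation}\label{eq:bad}
\PP(\cB)\le3\sum_{j=1}^n\E[\theta_j].
\end{equation}
For $0\le k\le n$, define
\[
\cH_k=\bigl\{\gamma=1\text{ and, for all }j>k,\ P_j=P_j^*\text{ and }c_j=1\bigr\}.
\]
We claim that, for $1\le k\le n$ and every $P\in\mathcal P$,
\begin{equation}\label{eq:pointwise}
\Gamma_k(P_k^*)-\Gamma_k(P)\ge\one_{\cH_k}-\one_{\cB}-\one\bigl\{\omega(Z_k)>0,\ P(r_k)=P_k^*(r_k)\bigr\}.
\end{equation}
Note first that, on $\cH_k$, the claims $y_{k+1},\dots,y_{n+1}$ are true and $\Gamma_k(P_k^*)=1$. So $\Gamma_k(P_k^*)\ge\one_{\cH_k}$ everywhere. Suppose next that $\Gamma_k(P)>0$, so that $\gamma>0$. If $y_{k+1}$ is true, then $P(r_k)=y_{k+1}=P_k^*(r_k)$, and the last indicator equals $1$. Otherwise, let $j\in\{k+1,\dots,n\}$ be the largest index for which $y_j$ is false. Then $P_j\ne P_j^*$, while $P_j(r_j)=y_{j+1}=P_j^*(r_j)$. So $\cB$ holds. This proves \eqref{eq:pointwise}.

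\textit{Third Step: correctness propagates backwards.} Write $A=A_{s_k}$. Let $R$ be the Euclidean norm of the vector in \eqref{eq:esol}, so that $\E[R]\le e$. We apply $A$ to \eqref{eq:pointwise}. Since $P_k^*$ is $\cG_{s_k-1}$-measurable, it may be treated as a constant. On $\{P\ne P_k^*\}$, the conditional expectation of the last indicator given $\cM_k$ is at most $3\theta_k$. By \eqref{eq:forecast}, almost surely,
\begin{equation}\label{eq:gap}
x_k(P_k^*)-\max_{P\ne P_k^*}x_k(P)\ge A\one_{\cH_k}-A(\one_{\cB}+3\theta_k)-2R .
\end{equation}
If the left-hand side is at least $\eta$, then $P_k=P_k^*$ and $c_k=1$.

An event is unlikely to occur after it has received a small forecast. Precisely, let $\zeta_t=\E_t\one_{\cH_k}$. If $A\one_{\cH_k}<2\eta$, then $\nu_{s_k}(\{t:\zeta_t<4\eta\})\ge1/2$. Hence
\begin{align*}
\PP\bigl(\cH_k,\ A\one_{\cH_k}<2\eta\bigr)
&\le2\int\E\bigl[\one_{\cH_k}\one\{\zeta_t<4\eta\}\bigr]\,\nu_{s_k}(\ud t)\\
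&=2\int\E\bigl[\zeta_t\one\{\zeta_t<4\eta\}\bigr]\,\nu_{s_k}(\ud t)\le8\eta .
\end{align*}
Thanks to this bound, the errors of the $n$ rounds add up instead of multiplying. Together with \eqref{eq:gap} and Markov's inequality, it gives
\begin{equation}\label{eq:loss}
\PP(\cH_k\setminus\cH_{k-1})\le8\eta+\frac1\eta\bigl(\PP(\cB)+3\E[\theta_k]+2e\bigr).
\end{equation}

\textit{Fourth Step: conclusion.} For each of the $nD$ source coordinates, at most one value of $a$ gives $\operatorname{dist}(\tilde Z_{k,i},\mathbb Z)<1/(2q)$. Since $\cH_n=\{\gamma=1\}$, we get $\langle\PP(V\setminus\cH_n)\rangle\le nD/q\le n\vartheta$. We sum \eqref{eq:loss} over $k$ and use \eqref{eq:theta}, \eqref{eq:bad} and \eqref{eq:param}:
\[
\langle\PP(V\setminus\cH_0)\rangle\le n\vartheta+8n\eta+\frac{6n^2\sqrt{2\vartheta}}{\eta}+\frac{2n\vartheta}\eta\le\beta,
\]
because each of the four terms is at most $\beta/4$. On $\cH_0$, we have $c_1=1$ and $y_1=f_1(0)$. So $|\out(x)-b|\le\langle1-\one_{\cH_0}\rangle$, and the result follows.
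\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:source}]
Let $s$ be a source stage. By \eqref{eq:forecast} and \eqref{eq:esol}, $\|\E[F(z_s)-z_s|\cG_{s-1}]\|\le e$. So the event
\[
\Omega_s=\bigl\{|\E[F(z_s)-z_s\,|\,\cG_{s-1}]|_\infty\le\rho/8\bigr\}\in\cG_{s-1}
\]
satisfies $\PP(\Omega_s^c)\le8e/\rho$.

Fix a round $k$ and a set $C$ as in \eqref{eq:spread}. Write its intersection with the cube as $\prod_sC_s$, where $s$ runs over the source stages of the round. If $\omega$ vanishes on this set, the left-hand side of \eqref{eq:spread} is zero. Otherwise, each $C_s$ contains a point at which $|F(z)-z|_\infty>\rho/2$. Since $(L+1)\ell=\rho/4$, there are a coordinate $i$ and a sign such that $\pm(F(z)-z)_i\ge\rho/4$ on the whole of $C_s$. The same quantity is at least $-2$ on the whole cube. On $\Omega_s$, the conditional probability $p=\PP(z_s\in C_s|\cG_{s-1})$ therefore satisfies
\[
\tfrac\rho4\,p-2(1-p)\le\tfrac\rho8,\qquad\text{whence}\qquad p\le1-\tfrac\rho{18}.
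\]
Each event $\Omega_s\cap\{z_s\in C_s\}$ belongs to $\cG_s$. Conditioning successively, starting from the last stage, we get
\[
\PP(Z_k\in C\,|\,\cM_k)\le Y_k:=\bigl(1-\tfrac\rho{18}\bigr)^M+\sum_s\PP(\Omega_s^c\,|\,\cM_k).
\]
The variable $Y_k$ does not depend on $C$, and $\E[Y_k]\le18/(\rho M)+8Me/\rho\le\vartheta$.
\end{proof}

\subsection{The game with common noise}\label{sub:noise}

\subsubsection{Main statement}
We now take $\varepsilon=1$. In the Brownian filtration, the game then has a unique exact equilibrium \cite{Fog}. It is the one that the tilted fictitious play of \cite{DV} learns. The noise itself provides spread sources, so the first branch of the alternative disappears. In the next statement, $d$, $1/\delta$ and a bound $L\geq1$ on $|g|$ and $\Lip(g)$ are part of the input, in unary.

\begin{thm}\label{thm:pspace}
Let $\varepsilon=1$.

$(i)$ From a closed quantified Boolean formula with truth value $b$, one can construct in polynomial time a coupling $g$ and $\delta>0$, with $d$, $L$ and $1/\delta$ polynomial, such that the last coordinate $\chi$ of $g$ satisfies
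\[
\E|\chi(m)-b|\le\tfrac1{20}
\]
in every $\delta$-equilibrium. Hence a polynomial-time sampler would decide every problem in {\rm PSPACE} in randomized polynomial time. Moreover, it is {\rm PSPACE}-hard to compute within $1/5$ the initial action in the unique equilibrium.

$(ii)$ There is a sampler that runs in polynomial space.
\end{thm}

\subsubsection{Proof of Theorem \ref{thm:pspace}}
\textit{First Step: construction of the game.} Let $n$ be the height given by Lemma \ref{lem:tower}$(i)$. Take the cascade of \S\ref{sss:protocol} for this tower, with $\beta=1/40$, $M=d_0=1$ and $\omega\equiv1$. The source $Z_k$ is then at stage $2k$, and $h=1/(4n)$. Give every source the target $U$, and choose
\[
\Lambda_0=\frac{72n}{\vartheta^2},\qquad\ell=\frac{\vartheta}{12n\Lambda_0},\qquad e=\min\Bigl(\frac1{\Lambda_0^2},\frac{\beta}{L_1}\Bigr),\qquad\delta=\frac1{4\Lambda_0^2},
\]
where $L_1\ge1$ is a polynomial bound for $\Lip(\out)$. Proposition \ref{prop:cascade} provides a dimension $d_1$, a tolerance $e'$ and maps $o$ and $H$. Put $\Lambda=2/e'$. For $m=(m_0,\dots,m_{d_1+1})$, let
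\[
U=\Pi(m_0/\Lambda_0),\qquad\xi=\Pi\bigl((m_1,\dots,m_{d_1})/\Lambda\bigr),\qquad
g(m)=\bigl(0,\ -2\Lambda H(\xi,U),\ \out(o(\xi))\bigr).
\]

Consider a $\delta$-equilibrium. By Lemma \ref{lem:eq}, $\|m-\mathcal T(m)\|\le1/\Lambda_0\le1$. For $1\le j\le d_1$, this gives
\[
\|m_j/\Lambda-KH_j(\xi,U)\|\le(1+2^{-1/2})/\Lambda\le e'.
\]
Projecting $m_j/\Lambda$ onto $[-1,1]$ preserves the bound. So \eqref{eq:res} holds, and there is an $e$-solution $x$ with $\|x-o(\xi)\|\le e$.

\textit{Second Step: the sources are spread.} Let $w$ be the coordinate of index $0$ of $W'$, and put $U^0=w_1/(\sqrt2\Lambda_0)$. We have $\|m_0/\Lambda_0-U^0\|\le\Lambda_0^{-2}$ and $\E|U^0-\Pi U^0|\le\E[|U^0|^2]\le\Lambda_0^{-2}$. Using \eqref{eq:esol}, we deduce that
\[
\E|Z_k-A_{2k}U^0|\le3\Lambda_0^{-2}.
\]
Now $A_{2k}U^0=(\sqrt2\Lambda_0)^{-1}\int w_t\,\nu_{2k}(\ud t)$, and the interval $I_{2k}$ starts a time $h/2$ after $(2k-1)h$. Conditionally on $\cM_k$, this variable is therefore Gaussian with variance at least $h/(4\Lambda_0^2)$. Its conditional density is at most $2n\Lambda_0$. So \eqref{eq:spread} holds with
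\[
Y_k=6n\Lambda_0\ell+\PP\bigl(|Z_k-A_{2k}U^0|>\ell\,\big|\,\cM_k\bigr),\qquad
\E[Y_k]\le\frac\vartheta2+\frac3{\ell\Lambda_0^2}=\vartheta .
\]

\textit{Third Step: proof of $(i)$.} The event $V$ is the whole space. Proposition \ref{prop:protocol} gives $\E|\chi(m)-b|\le\beta+L_1e\le1/20$. Rounding $\chi$ at the output of a sampler thus returns $b$ with probability at least $9/10-1/4>1/2$. We conclude by a majority vote and (R3).

In the exact equilibrium, \eqref{eq:foc} shows that $\alpha^*$ is a martingale and that $\alpha^*_0=-\E[X_1^*+g(m)]$. Since $\E[X_1^*]=\alpha_0^*$, we get $\alpha_0^*=-\E[g(m)]/2$. The last coordinate of this vector is within $1/40$ of $-b/2$, so an approximation within $1/5$ determines $b$.

\textit{Fourth Step: proof of $(ii)$.} We use an explicit backward scheme, in the spirit of Delarue and Menozzi \cite{DM}. Let $p=\lceil36L^4/\delta\rceil$ and $\Delta_k=(W'_{(k+1)/p}-W'_{k/p})/\sqrt2$. Define $\Theta_p=-g/2$ and, for $k<p$,
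\[
a_k(x)=\E[\Theta_{k+1}(x+\Delta_0)],\qquad \Theta_k(x)=a_k\bigl(x+a_k(x)/p\bigr).
\]
All these functions are bounded by $L$. By Gaussian integration by parts, $a_k$ is $L\sqrt{2p}$-Lipschitz. Hence $|\Theta_k-a_k|\le L^2\sqrt{2/p}$.

Let $x_0=0$ and $x_{k+1}=x_k+a_k(x_k)/p+\Delta_k$. The martingale $N_t=\E_t\Theta_p(x_p)$ satisfies $N_{k/p}=\Theta_k(x_k)$. By orthogonality of its increments,
\[
\Bigl\|K\Theta_p(x_p)-\frac1p\sum_{k<p}N_{k/p}\Bigr\|^2\le\frac1p\sum_{k<p}\|N_{(k+1)/p}-N_{k/p}\|^2\le\frac{L^2}p .
\]
It follows that $\|x_p-\mathcal T(x_p)\|\le3L^2/\sqrt p\le\sqrt\delta/2$. By Lemma \ref{lem:eq}, every $\cF_1$-measurable $m$ with $\|m-x_p\|\le\sqrt\delta/(2+2L)$ is the terminal mean of a $\delta$-equilibrium.

It remains to compute such an $m$. The recursion has polynomial depth, and all the maps in it have polynomial Lipschitz constants. Each level thus multiplies errors by a polynomial factor, so polynomially many digits suffice. Each Gaussian integral is replaced by a truncated Riemann sum with exponentially many terms, which are added one at a time. Each $\Delta_k$ is replaced by a quantization into $2^j$ equally likely values, with $j$ polynomial, which can be drawn with fair coins. The whole computation takes polynomial space. \qed

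\end{document}
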